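\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bN}{\pmb{N}}
\newcommand{\bA}{\pmb{A}}
\newcommand{\bD}{\pmb{D}}
\newcommand{\Ac}{\overline{\pmb{A}}}
\newcommand{\bs}{\pmb{s}}
\newcommand{\bh}{\pmb{h}}
\newcommand{\one}{\pmb{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Least squares for cardinal paired comparisons\\ under outcome--dependent seeding}
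\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares estimation from cardinal paired comparisons is studied when the shape of the comparison graph is fixed in advance, but the assignment of items to its vertices may depend on earlier outcomes. The errors are IID and subgaussian, and the shape is an Erd\H{o}s--R\'enyi graph on $K$ vertices with edge probability $p\ge(1+c)\log K/K$. The usual normal limit is shown to hold for all such schedules if and only if $Kp^2\to\infty$ and $p(1-p)\to0$. Thus it can fail on sparse graphs and on dense graphs, but not in between. For $K^{-1/2}\le p\le1/2$ the largest possible bias, measured in standard errors, is of order $(Kp^2)^{-1/2}+\sqrt{p\log(1/p)}$, except that near $p=K^{-1/3}$ the upper bound loses a factor of at most $\log K$. The lower bounds come from explicit two--stage schedules, and the upper bounds from a rigidity property of random graphs.
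\end{abstract}

\section{Introduction}

Many competitions announce their format before play begins and let the results decide who occupies which place in it. A knockout bracket is the most familiar example. Qualifying rounds and reseeded playoffs are others. In such a competition the shape of the comparison graph is known from the start, while its labels depend on the data. We ask whether inference on the merits of the competitors may then proceed as if the labels had been fixed too.

Consider $K$ items with merits $\bmu=(\mu_1,\ldots,\mu_K)^\top$, where $\sum_i\mu_i=0$. The $t^{th}$ comparison involves items $a_t$ and $b_t$ and has the cardinal outcome
\begin{equation}\label{model}
Y_t=\mu_{a_t}-\mu_{b_t}+\epsilon_t,\qquad t=1,\ldots,n,
\end{equation}
where the errors are IID with mean zero and variance $\sigma^2$. The compared pairs are the edges of the comparison graph. Singh, Iliopoulos and Davidov (2024) developed the large sample theory of the least squares estimator (LSE) $\widehat{\bmu}$ in this model. Their Theorem 5.2 concerns Erd\H{o}s--R\'enyi graphs with edge probability $p\ge(1+c)\log K/K$. It states that for any fixed set of items
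\begin{equation}\label{clt}
\sqrt{Kp}\,(\widehat\mu_{i_1}-\mu_{i_1},\ldots,\widehat\mu_{i_l}-\mu_{i_l})^\top\Rightarrow\mathcal{N}_l(\pmb{0},\sigma^2\pmb{I}).
\end{equation}
In that theory the graph is independent of the errors. In particular, the knockout graph of their Example 2.1 is analyzed by fixing beforehand which item advances.

We determine how far \eqref{clt} extends when the graph is still drawn in advance, but the items are seeded into it as the results arrive. For subgaussian errors the findings are these.

\begin{enumerate}
\item The limit \eqref{clt} holds for every seeding rule if and only if $Kp^2\to\infty$ and $p(1-p)\to0$. The condition is not monotone in $p$. Some rule destroys \eqref{clt} when $p=K^{-1/2}$, none does when $p=K^{-1/4}$, and some rule does again when $p=1/2$.

\item For $K^{-1/2}\le p\le1/2$ the largest bias that seeding can produce is of order
\[
(Kp^2)^{-1/2}+\sqrt{p\log(1/p)}
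\]
standard errors. The upper and lower bounds agree up to constants outside a window $p=K^{-1/3+o(1)}$, and up to a factor $\log K$ inside it. Each term comes from its own two--stage schedule.

\item The positive results rest on a property of random graphs. If $K^{-1/2}\ll p\ll1$ then, in whatever order the comparisons are made, the place of almost every item is forced after a vanishing fraction of its comparisons.
\end{enumerate}

Normal limits with a growing number of items are also known for binary outcomes (Simons and Yao 1999, Gao et al.\ 2023, Han et al.\ 2026), again for designs that do not depend on the outcomes. Bias under adaptive scheduling has been reported in comparative judgement (Hamilton and Tawn 2024), and Yang and Ma (2026) bound the entrywise error after an outcome--dependent addition of comparisons. We know of no earlier criterion for a normal limit under outcome--dependent schedules as $K\to\infty$. Section 5 relates our results to this literature and to that on adaptively collected regression data.

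Section 2 defines the schedules under study, and Section 3 states the main results. The biased schedules are constructed in Section 4. Section 5 contains a discussion. The proofs are given in the Supplement.

\section{Least squares under seeding: definitions and elementary properties}

Let $\G$ be a connected simple graph with $n$ edges on a set $\V$ of $K$ vertices, which we call positions. A \emph{schedule} chooses, for $t=1,\ldots,n$, two items $a_t,b_t$ that have not yet met. The choice is a function of $Y_1,\ldots,Y_{t-1}$ and possibly of auxiliary randomness independent of the errors. The schedule has \emph{format} $\G$ if the resulting comparison graph is always isomorphic to $\G$. Nothing else is required, so both the order of play and the seeding may depend on the outcomes.

\begin{condition}\label{errors}
The errors are IID from a fixed distribution with mean zero and variance $\sigma^2>0$. For some $\tau$ they satisfy $\E e^{\lambda\epsilon_t}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$.
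\end{condition}

Let $\bA$, $\bD$ and $\bN=\bD-\bA$ be the adjacency, degree and Laplacian matrices of the final comparison graph. The LSE minimizes $\sum_t(Y_t-\mu_{a_t}+\mu_{b_t})^2$ subject to $\sum_i\mu_i=0$. The normal equations give
\begin{equation}\label{lse}
\widehat{\bmu}-\bmu=\bN^+\bs,\qquad s_i=\sum_{t=1}^n\{\mathbb{I}(a_t=i)-\mathbb{I}(b_t=i)\}\epsilon_t,
\end{equation}
where $\bN^+$ is the Moore--Penrose inverse. Each $s_i$ is the terminal value of a martingale, so $\E s_i=0$ for every schedule. The eigenvalues of $\bN$ are determined by the format. However, $\bN$ itself depends on the errors.

\begin{example}
Let $\G$ be the path on three vertices and let $\bmu=\pmb{0}$. Compare items $2$ and $3$, and then compare item $1$ with the winner. Here $\widehat\mu_1=(2Y_2+|Y_1|)/3$, which has bias $\E|\epsilon_1|/3$. Item $1$ is credited with the luck of its opponent. If instead $\G$ is complete, then $\widehat{\bmu}-\bmu=\bs/K$ and no schedule produces a bias.
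\end{example}

The freedom left to a schedule is described as follows. Let $\Phi_t$ be the set of bijections from the items to $\V$ that map each of the first $t$ compared pairs to an edge of $\G$. These sets decrease with $t$, and $\Phi_n$ is not empty. Item $i$ is \emph{placed} after step $t$ if $\phi(i)$ is the same for all $\phi\in\Phi_t$. Comparison $t$ is \emph{early} for $i$ if it involves $i$ and $i$ is not placed after step $t-1$. The other comparisons of $i$ are \emph{late}. Whether a comparison is early is known before its outcome is seen. We write $m_i$ for the number of early comparisons of $i$; they are its first $m_i$ comparisons.

\section{Large sample theory}

From now on $\G$ is an Erd\H{o}s--R\'enyi graph with edge probability $p=p_K$, drawn independently of the errors, and $d=Kp$. The schedule may depend on $\G$. Distributions and expectations of estimators are conditional on $\G$. The phrase ``with high probability'' (whp) refers to $\G$ and means with probability tending to one as $K\to\infty$.

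\begin{condition}\label{density}
There is a $c_*>0$ such that $p\ge(1+c_*)\log K/K$ for all large $K$.
\end{condition}

Under Condition \ref{density} the graph is connected whp. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the error distribution, on $c_*$, and on the fixed numbers $\delta,\gamma,\eta$ where these appear. Put $Z_i=\sqrt d\,(\widehat\mu_i-\mu_i)/\sigma$ and define
\begin{align*}
\Delta(\G)&=\sup\ \max_i\ \sup_{z\in\mathbb{R}}\big|\PP(Z_i\le z)-\PP(\mathcal{N}(0,1)\le z)\big|,\\
B(\G)&=\sup\ \max_i|\E Z_i|,\qquad
R(\G)=\sup\ \E\max_i\Big|Z_i-\frac{s_i}{\sigma\sqrt d}\Big|.
\end{align*}
The outer suprema are over all $\bmu$ and all schedules with format $\G$. These quantities are the worst error of the normal approximation, the worst standardized bias, and the worst remainder in the linear approximation of the LSE. Since $\E s_i=0$, we have $B(\G)\le R(\G)$.

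\begin{theorem}\label{thm:iff}
Suppose that Conditions \ref{errors} and \ref{density} hold. Then $\Delta(\G)\to0$ in probability if and only if
\begin{equation}\label{window}
Kp^2\to\infty\qquad\text{and}\qquad p(1-p)\to0.
\end{equation}
Moreover, under \eqref{window} there are sets of graphs $\mathcal{A}_K$ with $\PP(\G\in\mathcal{A}_K)\to1$ such that \eqref{clt} holds, and $\E\max_i|\widehat\mu_i-\mu_i|=O(\sqrt{\log K/d})$, for every sequence of merit vectors and of schedules with formats in $\mathcal{A}_K$.
\end{theorem}

When \eqref{window} fails, the proof gives a schedule under which $Z_1$ has bounded variance and, along a subsequence, a mean bounded away from zero. The failure is therefore one of centering. The next theorem measures it. Let
\[
\rho=\frac{1}{\sqrt{Kp^2}}+\sqrt{p\log(1/p)}.
\]

\begin{theorem}\label{thm:rate}
Suppose that Conditions \ref{errors} and \ref{density} hold.
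\begin{enumerate}
\item If $K^{-1/2}\le p\le1/2$, then whp
\[
c\rho\le B(\G)\le R(\G)\le C\rho\log K.
\]
The factor $\log K$ can be omitted if $Kp^3\ge\log K$, and also if $p\le K^{-1/3-\delta}$ for a fixed $\delta>0$.
\item If $Kp^2\to0$, then $B(\G)\to\infty$ in probability.
\end{enumerate}
\end{theorem}

Substituting a power of $K$ for $p$ gives the following.

\begin{corollary}
Under Condition \ref{errors}, if $p=K^{-\alpha}$ with $0<\alpha\le1/2$, then whp
\[
B(\G)=K^{-\min\{\alpha/2,\ 1/2-\alpha\}+o(1)}.
\]
Among these formats the worst bias is smallest at $\alpha=1/3$, where it is $K^{-1/6+o(1)}$.
\end{corollary}

\begin{remark}\label{rem:stable}
If $d/\log K\to\infty$ then, for every schedule, $\bN/d$ is within $o(1)$ of the identity in operator norm on the space of contrasts (Lemma \ref{lem:graph}). Theorem \ref{thm:iff} shows that this is not enough for a normal limit. The obstacle is the second order term $d^{-3/2}(\bA\bs)_i$, the scaled total luck of the opponents of $i$. The Cauchy--Schwarz inequality bounds its mean absolute value only by $Cp^{-1/2}$.
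\end{remark}

To control this term we use the format. The late comparisons of the items that end up next to a given position form a martingale and contribute little. The early comparisons can be exploited by the schedule, but there are few of them.

\begin{theorem}\label{thm:rigid}
Let $K^{-1/2}\le p\le1/2$, and choose $k$ and $J$ in either of the following ways:
\begin{enumerate}
\item[(i)] $k=\lceil Kp\rceil$ and $J=Kp^3+\log K$;
\item[(ii)] $k=\lceil Kp\log K\rceil$ and $J=1$, provided that $p\le K^{-1/3-\delta}$ for a fixed $\delta>0$.
\end{enumerate}
Then whp $\G$ has the following property. For every schedule with format $\G$, every sequence of outcomes and every set $U$ of $k$ items,
\begin{equation}\label{rigid}
\sum_{i\in U}m_i\le CKJ.
\end{equation}
\end{theorem}

Thus all but $k$ items are placed after at most $CKJ/k$ of their comparisons. If $Kp^2\to\infty$ and $p\to0$, one of the two choices gives $k=o(K)$ and $KJ/k=o(d)$.

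\section{Schedules with a qualifying round}

Write $\Gamma(x)$ for the set of neighbors of a position $x$, and $\Gamma[x]=\Gamma(x)\cup\{x\}$. Our schedules put item $1$ at a fixed position $x$ and fill part of $\Gamma(x)$ with the winners of a preliminary stage.

A \emph{$(\nu,Q,m)$ qualifying round} consists of distinct positions $x_1,\ldots,x_\nu\in\Gamma(x)$, of $\nu$ disjoint groups of $Q$ items called candidates, and of a list of pairs in which each candidate meets $m$ non--candidates. Item $1$ does not appear in the list. We require that for every choice of one winner from each group there is a bijection $\phi$ from the items to $\V$ such that:
\begin{enumerate}
\item[(a)] every pair in the list is mapped to an edge of $\G$;
\item[(b)] item $1$ is mapped to $x$, and the winner of group $l$ is mapped to $x_l$;
\item[(c)] every other item that appears in the list is mapped outside $\Gamma[x]$.
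\end{enumerate}
The associated schedule first plays the list, with the candidate in the role of $a_t$. In each group the candidate with the largest total outcome wins, ties being broken by index. The schedule then seeds the items by the corresponding $\phi$ and plays the remaining edges of $\G$ in a fixed order. It has format $\G$, and it consults the results only once.

\begin{proposition}\label{prop:bias}
Suppose that Conditions \ref{errors} and \ref{density} hold. Fix $\eta\in(0,1)$, and let $\nu=\lfloor\eta d\rfloor$, $m\le d$, $Q\ge2$ and $Q/\sqrt m\to0$. Then whp every $(\nu,Q,m)$ qualifying round gives, at $\bmu=\pmb{0}$,
\[
\E Z_1\ge c\sqrt{\frac{m\log Q}{d}}\qquad\text{and}\qquad\mathbb{V}ar(Z_1)\le C,
\]
where $c$ and $C$ do not depend on $m$ or $Q$.
\end{proposition}

It remains to see how long a qualifying round the format permits. There are two ways to keep the position of a candidate open. In the first, each candidate has its own opponents and takes them along when it is seeded. This uses about $dm$ items, so $m$ is limited to order $1/p$. In the second, the opponents stay at fixed positions and each candidate meets common neighbors of its two possible positions. This limits $m$ to order $Kp^2$. The two methods account for the two terms of $\rho$.

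\begin{proposition}\label{prop:exist}
Suppose that Condition \ref{density} holds. Whp a $(\lfloor\eta d\rfloor,Q,m)$ qualifying round exists in each of the following cases.
\begin{enumerate}
\item $p\le K^{-1/3}$, $\eta$ is a small enough constant, $m=\lfloor\min\{\eta d,1/p\}\rfloor$ and $Q=2$. If $Kp^2\to0$, any fixed $Q\ge2$ is possible with the same $\eta$.
\item $K^{-2/5}\le p\le1-\gamma$ for a fixed $\gamma>0$, $\eta=\gamma/8$, $m=\lfloor\gamma Kp^2/4\rfloor$ and $Q=\lceil p^{-1/5}\rceil$.
\end{enumerate}
In both cases the hypotheses of Proposition \ref{prop:bias} on $m$ and $Q$ are satisfied.
\end{proposition}

\section{Discussion}

Announcing the shape of the comparison graph fixes the spectrum of the information matrix. We have found the Erd\H{o}s--R\'enyi densities at which it also protects the normal approximation against every seeding rule. The results compare with earlier work as follows.

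\begin{enumerate}
\item Fixed and independent designs (Theorem \ref{thm:iff}): Singh et al.\ (2024) obtain \eqref{clt} down to the connectivity threshold, and Han et al.\ (2026) treat Bradley--Terry models on general graphs. Under \eqref{window} both conclusions of Theorem 5.2 of Singh et al., the normal limit and the uniform rate, remain true for all schedules with the given format. For the normal limit, \eqref{window} cannot be weakened.

\item Outcome--dependent comparisons (Theorem \ref{thm:rate}): Yang and Ma (2026) allow comparisons to be added after the initial outcomes are seen. For Bradley--Terry models with bounded merits they bound the entrywise error by a multiple of $(\log K)^{3/2}/\sqrt{\lambda_2}$, where $\lambda_2$ is the algebraic connectivity. Their result covers general graphs, but does not describe the error on the scale $\lambda_2^{-1/2}$, which is the one needed for inference.

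\item Adaptively collected regression data (Remark \ref{rem:stable}): In fixed dimension, stability of the information matrix is the main condition for normality of the LSE (Lai and Wei 1982). In high dimension, arbitrary adaptivity can inflate the scaled risk of one coordinate by a factor of the order of the dimension (Khamaru et al.\ 2021). Lin et al.\ (2023) recover normality, for a modified estimator, when only one covariate is collected adaptively. In our setting all $K$ columns of the design are adaptive, and under \eqref{window} the ordinary LSE needs no correction.

\item Asymmetry of random graphs (Theorem \ref{thm:rigid}): Bounding the overlap between a random graph and a permuted copy of itself is an idea from the study of asymmetry (Erd\H{o}s and R\'enyi 1963, Kim et al.\ 2002) and of graph alignment (Pedarsani and Grossglauser 2011). We use it in Step 1 of the proof. The additional difficulty here is that the edges arrive in an arbitrary order, and a different permutation may keep each item unplaced.
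\end{enumerate}

Several questions are left open.

\begin{enumerate}
\item \textbf{The remaining rates:} We do not know whether the logarithmic factor in Theorem \ref{thm:rate} is needed near $p=K^{-1/3}$. We also have not determined the order of $B(\G)$ when $Kp^2\to0$ or $p\to1$.
\item \textbf{Other estimators:} Our lower bounds concern the LSE. They do not exclude a bias correction that uses the seeding rule.
\item \textbf{Binary outcomes:} Theorem \ref{thm:rigid} does not involve the distribution of the outcomes, so it is available for a similar study of Bradley--Terry models.
\end{enumerate}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Erd\H{o}s P, R\'enyi A (1963). Asymmetric graphs. \emph{Acta Math.\ Acad.\ Sci.\ Hungar.} 14, 295--315.
\item Gao C, Shen Y, Zhang AY (2023). Uncertainty quantification in the Bradley--Terry--Luce model. \emph{Information and Inference} 12, 1073--1140.
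\item Hall P, Heyde CC (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hamilton I, Tawn N (2024). Parameter estimation in comparative judgement. arXiv preprint.
\item Han R, Luo Y, Xu Y (2026). Bradley--Terry model under general comparison graphs. arXiv:2610.06237.
\item Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021). Near--optimal inference in adaptive linear regression. arXiv:2107.02266.
\item Kim JH, Sudakov B, Vu VH (2002). On the asymmetry of random regular graphs and random graphs. \emph{Random Structures and Algorithms} 21, 216--224.
\item Lai TL, Wei CZ (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann.\ Statist.} 10, 154--166.
\item Lei J, Rinaldo A (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann.\ Statist.} 43, 215--237.
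\item Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023). Statistical limits of adaptive linear models: low--dimensional estimation and inference. arXiv:2310.00532.
\item Pedarsani P, Grossglauser M (2011). On the privacy of anonymized networks. \emph{Proceedings of KDD 2011}.
\item Simons G, Yao YC (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann.\ Statist.} 27, 1041--1060.
\item Singh R, Iliopoulos G, Davidov O (2024). Least squares for cardinal paired comparisons data. arXiv:2401.07018.
\item Yang Y, Ma C (2026). Graph--monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{list}

\appendix
\section{Supplement}

Throughout, $K$ is large. We first record some standard facts. We then prove Theorem \ref{thm:rigid} and the two propositions, and deduce Theorems \ref{thm:rate} and \ref{thm:iff} from them.

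If $X$ is binomial with mean at most $\beta$, Chernoff's bound gives
\begin{equation}\label{chernoff}
\PP(X\ge y)\le(e\beta/y)^y,\qquad y>0.
\end{equation}
Call coefficients $\xi_t$ predictable if $\xi_t$ is determined before $\epsilon_t$ is drawn. For bounded predictable coefficients $\E(\sum_t\xi_t\epsilon_t)^2=\sigma^2\E\sum_t\xi_t^2$. If $\sum_t\xi_t^2\le v$ always, the maximal inequality for the exponential supermartingale gives
\begin{equation}\label{azuma}
\PP\Big(\max_{T\le n}\Big|\sum_{t\le T}\xi_t\epsilon_t\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2\tau^2v}\Big).
\end{equation}

Let $d_u$ be the degree of $u$ and put $\Ac=\bA-p\one\one^\top$. For $X,Y\subset\V$ let $e(X,Y)$ be the number of $(u,w)\in X\times Y$ with $u$ adjacent to $w$. The properties in the next lemma are invariant under relabeling, so they pass from $\G$ to the final comparison graph of any schedule with format $\G$.

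\begin{lemma}\label{lem:graph}
Under Condition \ref{density} there are constants $0<c_0<1<C_0$ such that whp:
\begin{enumerate}
\item[(G1)] $c_0d\le d_u\le C_0d$ and $|d_u-d|\le C_0\sqrt{d\log K}$ for all $u$;
\item[(G2)] $\|\Ac\|\le C_0\sqrt d$, the graph is connected, and $\|\bN^+\|\le2/(c_0d)$;
\item[(G3)] any two vertices have at most $\kappa=C_0(Kp^2+\log K)$ common neighbors;
\item[(G4)] $e(X,Y)\le C_0\{|X||Y|p+(|X|+|Y|)\log K\}$ for all $X,Y\subset\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) and (G3) follow from Chernoff's bounds and a union bound. For the lower bound in (G1), note that $\PP(d_u<c_0d)\le\exp\{-d(1-c_0+c_0\log c_0+o(1))\}$, which is $o(1/K)$ for small $c_0$.

Theorem 5.2 of Lei and Rinaldo (2015) states that $\|\bA-\E\bA\|\le C\sqrt{Kp}$ with probability at least $1-1/K$ whenever $Kp\ge\log K$. Since $\E\bA=p(\one\one^\top-\pmb{I})$, this bounds $\|\Ac\|$. For a unit vector $\pmb{v}\perp\one$ we then have $\pmb{v}^\top\bN\pmb{v}=\pmb{v}^\top(\bD-\Ac)\pmb{v}\ge c_0d/2$, which gives the rest of (G2).

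For (G4), $e(X,Y)$ is at most twice a binomial variable of mean at most $|X||Y|p$. Let $q=|X|+|Y|$. By \eqref{chernoff} this variable exceeds $e^2|X||Y|p+4q\log K$ with probability at most $K^{-4q}$. There are at most $(2K)^q$ pairs $(X,Y)$ of total size $q$, so a union bound finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rigid}:}

\begin{proof}
Let $\Lambda=\max\{4C_0,e^2\}$, and define $r$ and $j\ge1$ by
\begin{align*}
&r=\Lambda(Kp^2+\log K),&&j=\Lambda^2(Kp^3+\log K)&&\text{in case (i)},\\
&r=Kp^2(\log K)^3,&&j=4/\delta&&\text{in case (ii)}.
\end{align*}
In both cases $j\le CJ$ and
\begin{equation}\label{rj}
r\ge2C_0(kp+\log K),\qquad(erp/j)^j\le K^{-4}.
\end{equation}
The first inequality uses $Kp^2\ge1$ in case (ii). For the second, $erp/j\le1/e$ and $j\ge4\log K$ in case (i), while $erp/j\le K^{-\delta}$ in case (ii). Steps 1 and 2 establish two more properties that $\G$ has whp. The remaining steps are deterministic.

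\medskip\noindent\emph{Step 1: few edges survive when both ends move.}
Let $X,Y\subset\V$ be disjoint with $|X|\le k$, and let $\pi:X\cup Y\to\V$ be injective with no fixed point. Let $e_\pi(X,Y)$ count the $(u,w)\in X\times Y$ for which both $\{u,w\}$ and $\{\pi u,\pi w\}$ are edges. We claim that whp, for all such $X,Y,\pi$,
\begin{equation}\label{overlap}
e_\pi(X,Y)\le4j(|X|+|Y|).
\end{equation}
Fix $X,Y,\pi$ and put $q=|X|+|Y|$. At most $|X|$ of the pairs $f=\{u,w\}$ satisfy $\pi f=f$. Say that two of the other pairs, $f$ and $f'$, conflict if $\pi f=f'$ or $\pi f'=f$. Each pair conflicts with at most two others, so these pairs split into three classes without conflicts.

Within a class the sets $\{f,\pi f\}$ are disjoint. The contribution of a class to $e_\pi(X,Y)$ is therefore binomial, with mean at most $|X||Y|p^2\le qkp^2\le qrp$. By \eqref{chernoff} and \eqref{rj} it reaches $jq$ with probability at most $K^{-4q}$. There are at most $(2K^2)^q$ triples $(X,Y,\pi)$ of total size $q$, and $\sum_{q\ge1}3(2K^{-2})^q\to0$. This proves \eqref{overlap}.

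\medskip\noindent\emph{Step 2: few vertices have a substitute.}
Given $U\subset\V$ with $|U|=k$, call a vertex a \emph{hub} if it has more than $r$ neighbors in $U$. Call $w\notin U$ \emph{exceptional} if some vertex $z(w)\ne w$ is not a hub and satisfies
\begin{equation}\label{substitute}
|\Gamma(w)\cap\Gamma(z(w))\cap U|\ge j.
\end{equation}
We claim that whp every $U$ has fewer than $3k$ exceptional vertices.

Suppose that some $U$ has $3k$ of them. Join $w$ to $z(w)$ whenever both are among these. Every subgraph of this auxiliary graph has at most as many edges as vertices, so it is $3$--colorable. Hence there is a set $W$ of $k$ exceptional vertices with $z(W)\cap W=\emptyset$.

Now fix disjoint $k$--sets $U,W$ and a map $z:W\to\V\setminus W$. Condition on all edges with no end in $W$. This determines the sets $\Gamma(z(w))\cap U$, $w\in W$. If all of them have at most $r$ elements, then the $k$ events \eqref{substitute} are conditionally independent, and each has probability at most $(erp/j)^j\le K^{-4}$. There are at most $K^{3k}$ triples $(U,W,z)$, so the claim fails with probability at most $K^{-k}$.

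\medskip\noindent\emph{Step 3: the early comparisons contain no dense subgraph.}
Assume (G3), (G4) and the conclusions of Steps 1 and 2. Fix a schedule and a sequence of outcomes, and identify items with positions by some element of $\Phi_n$. Then $\Phi_t$ is the set of permutations of $\V$ that map the first $t$ edges played to edges. It contains the identity, so $u$ is unplaced after step $t$ exactly when some element of $\Phi_t$ moves $u$.

Let $t_u$ be the largest $t\in\{0,\ldots,n\}$ after which $u$ is unplaced, and let $W_u$ be the set of opponents of $u$ in the first $t_u$ steps. Then $m_u\le|W_u|+1$.

Fix $U$ with $|U|=k$. Let $H$ be its set of hubs, and let $F$ be the union of $U$ and its exceptional vertices, so that $|F|\le4k$. Consider the bipartite graph formed by the edges $\{u,w\}$ with $u\in U$ and $w\in W_u\setminus F$. We claim that it has at most
\begin{equation}\label{edges}
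(\kappa+|H|+8j)k+9jK
\end{equation}
edges. Suppose not. Repeatedly delete any $u\in U$ whose current degree is at most $\kappa+|H|+8j$, and any $w\notin F$ whose current degree is at most $9j$. The number of edges removed is at most \eqref{edges}. A nonempty subgraph remains in which all degrees exceed these thresholds; call it the core.

Among the vertices of $U$ in the core, choose $u_0$ with the largest $t_{u}$. Choose $\pi\in\Phi_{t_{u_0}}$ that moves $u_0$. Every edge of the core is played by step $t_{u_0}$, so $\pi$ maps it to an edge. Define
\[
X=\{u\in U\text{ in the core}:\pi u\ne u\},\qquad
Y=\{w\notin F\text{ in the core}:\pi w\ne w,\ \pi w\notin H\}.
\]
Let $u\in X$. Its core neighbors that are fixed by $\pi$ are common neighbors of $u$ and $\pi u$, so there are at most $\kappa$ of them. At most $|H|$ of its core neighbors are mapped into $H$. Hence $u$ has more than $8j$ core neighbors in $Y$.

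Let $w\in Y$. Its core neighbors that are fixed by $\pi$ lie in $\Gamma(w)\cap\Gamma(\pi w)\cap U$. Since $w$ is not exceptional and $\pi w$ is not a hub, there are fewer than $j$ of them. Hence $w$ has more than $8j$ core neighbors in $X$.

As $u_0\in X$, both sets are nonempty, and
\[
e_\pi(X,Y)>8j\max\{|X|,|Y|\}\ge4j(|X|+|Y|).
\]
This contradicts \eqref{overlap} and proves the claim.

\medskip\noindent\emph{Step 4: counting.}
By (G4) and \eqref{rj}, $r|H|\le e(U,H)\le r|H|/2+C_0k\log K$, so $|H|\le2C_0k\log K/r$. Also $e(U,F)\le C(k^2p+k\log K)$. Since $Kp\le k$, the same bound holds for $k\kappa$. Therefore
\begin{align*}
\sum_{u\in U}m_u&\le k+e(U,F)+(\kappa+|H|+8j)k+9jK\\
&\le C\Big(k^2p+k\log K+\frac{k^2\log K}{r}+Kj\Big).
\end{align*}
In case (i) the first term in parentheses is at most $4K^2p^3$, and each of the next two is at most $K\log K$. In case (ii) the first two terms are $o(K)$ and the third is at most $4K$. In both cases \eqref{rigid} follows.
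\end{proof}

\subsection*{Proof of Proposition \ref{prop:bias}:}

\begin{proof}
Assume (G1) and (G2). In this proof the matrices are those of $\G$, indexed by positions. Let $\pmb{e}_x$ be the unit vector at $x$ and put $\pmb{g}=\bN^+\pmb{e}_x$. By \eqref{lse},
\[
\widehat\mu_1=\sum_ig_{\phi(i)}s_i,
\]
where $\phi$ is the seeding selected by the qualifying round.

We first approximate $\pmb{g}$. Let $\pmb{y}=\bD^{-1}\bA\pmb{e}_x/d_x$. Thus $y_u=1/(d_ud_x)$ for $u\in\Gamma(x)$ and $y_u=0$ otherwise, and $\|\pmb{y}\|_2\le Cd^{-3/2}$. Direct multiplication gives $\bN(\pmb{e}_x/d_x+\pmb{y})=\pmb{e}_x-\bA\pmb{y}$, while $\bN\pmb{g}=\pmb{e}_x-\one/K$. Hence $\bN(\pmb{g}-\pmb{e}_x/d_x-\pmb{y})$ differs from $\Ac\pmb{y}$ by a multiple of $\one$. It follows that, for some scalar $b$,
\begin{equation}\label{green}
\pmb{g}=\pmb{e}_x/d_x+\pmb{y}+b\one+\pmb{f},\qquad\pmb{f}=\bN^+\Ac\pmb{y},\qquad\|\pmb{f}\|_2\le Cd^{-2}.
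\end{equation}

Write $\bs=\bs'+\bs''$, where $\bs'$ collects the errors of the qualifying round. Given that round, $\phi$ is fixed and $\sum_ig_{\phi(i)}s_i''$ has mean zero. Its conditional variance is at most $\sigma^2\pmb{g}^\top\bN\pmb{g}=\sigma^2N^+_{xx}\le C/d$.

Let $T_{lq}$ be the total of candidate $q$ in group $l$. Since $\bmu=\pmb{0}$, the $T_{lq}$ are independent and each is a sum of $m$ errors. We have $s_1'=0$ and $\sum_is_i'=0$. By \eqref{green} and properties (b) and (c),
\begin{equation}\label{first}
\sum_ig_{\phi(i)}s_i'=\sum_{l=1}^\nu y_{x_l}\max_qT_{lq}+\sum_if_{\phi(i)}s_i'.
\end{equation}
The second moment of the last sum is at most $\|\pmb{f}\|_2^2\,\E\|\bs'\|_2^2\le C\nu Qm/d^4$. The variance of the sum over $l$ obeys the same bound, because $\E\max_qT_{lq}^2\le Qm\sigma^2$. As $\nu,Q,m\le d$, we conclude that $\mathbb{V}ar(Z_1)\le C$.

There is an absolute $c_1>0$ such that, for every $Q\ge2$, the largest of $Q-1$ independent standard normal variables exceeds $c_1\sqrt{\log Q}$ with probability at least $c_1$. By the Berry--Esseen theorem, replacing these variables by $T_{lq}/(\sigma\sqrt m)$, $q\ge2$, changes that probability by at most $CQ/\sqrt m\to0$. Also $\PP(T_{l1}\le0)\to1/2$. Since $\E T_{l1}=0$,
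\[
\E\max_qT_{lq}=\E\Big(\max_{q\ge2}T_{lq}-T_{l1}\Big)_+\ge c\sqrt{m\log Q}.
\]
Taking expectations in \eqref{first} gives
\[
\E\widehat\mu_1\ge d^{-2}\big(c\nu\sqrt{m\log Q}-C\sqrt{\nu Qm}\big).
\]
The second term is negligible because $Q/\nu\to0$. Multiplying by $\sqrt d/\sigma$ completes the proof.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:exist}:}

\begin{proof}
\emph{Part 1.} Here $m\to\infty$, $m\le d$ and $Q$ is fixed. Assume (G1) and (G2), and fix any position $x$. We find $\nu Q$ disjoint stars in $\G$, each with $m$ leaves. The first $\nu$ have centers $x_1,\ldots,x_\nu\in\Gamma(x)$, and all other vertices of the stars lie outside $\Gamma[x]$.

Choose the stars one at a time. Let $X$ consist of $\Gamma[x]$ and the vertices used so far. At every stage $|X|\le C_0d+1+2Q\nu m$, and $\nu m\le\min\{\eta^2d^2,\eta K\}$. Thus $|X|\le c_0K/4$ if $Q=2$ and $\eta$ is small, and also if $Q$ is fixed and $d^2=o(K)$.

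Call a vertex $u$ crowded if it has more than $c_0d/2$ neighbors in $X$. For such a vertex $(\Ac\one_X)_u>c_0d/4$, where $\one_X$ is the indicator vector of $X$. By (G2) there are at most $C_2|X|/d$ crowded vertices, with $C_2=16C_0^2/c_0^2$. Any other vertex has at least $c_0d/2\ge m$ neighbors outside $X$, provided $\eta\le c_0/2$, and so can be the center of a new star.

While the first $\nu$ stars are being chosen, $|X|\le C_0d+1+\eta^2d^2$. The number of crowded vertices is then at most $C_2\eta^2d+O(1)$, which is less than $c_0d-\nu$ for small $\eta$. Hence an unused and uncrowded center is available in $\Gamma(x)$. For the remaining stars an uncrowded center is available outside $X$, since $|X|+C_2|X|/d<K$.

Divide the stars into $\nu$ groups of $Q$, with the star centered at $x_l$ in group $l$. Let the list consist of $\nu Q$ disjoint stars on items other than item $1$, whose centers are the candidates. Given the winners, map item $1$ to $x$ and the star of the winner of group $l$ onto the star centered at $x_l$. Map the other stars of that group onto the other $Q-1$ stars of group $l$, and extend arbitrarily to a bijection. Properties (a)--(c) hold.

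\medskip
\emph{Part 2.} Here $cK^{1/5}\le m\le d$ and $2\le Q\le2K^{2/25}$, so $Q/\sqrt m\to0$. Before drawing $\G$, split $\V$ into two nearly equal parts $\V_0,\V_1$ and fix $x\in\V_1$. By Chernoff's bounds and a union bound, whp:
\begin{itemize}
\item $|\V_1\cap\Gamma(x)|\ge d/4$ and $|\V_1\setminus\Gamma[x]|\ge\gamma K/4$;
\item any two vertices of $\V_1\setminus\{x\}$ have at least $m$ common neighbors in $\V_0\setminus\Gamma(x)$.
\end{itemize}
For the second statement, the count is binomial with mean $|\V_0|p^2(1-p)\ge(2-o(1))m$. Since $\nu\le d/4$ and $\nu Q\le\gamma K/4$, we can choose distinct positions $x_l\in\V_1\cap\Gamma(x)$ and $z_{lq}\in\V_1\setminus\Gamma[x]$, for $l\le\nu$ and $q\le Q$.

Assign $|\V_0|$ items other than item $1$ to the positions in $\V_0$, once and for all. Choose the candidates from the remaining items other than item $1$. Candidate $q$ of group $l$ meets the items assigned to $m$ common neighbors of $x_l$ and $z_{lq}$ in $\V_0\setminus\Gamma(x)$. It is mapped to $x_l$ if it wins and to $z_{lq}$ otherwise. Item $1$ is mapped to $x$. The items not yet mapped do not appear in the list, and they fill the remaining positions arbitrarily. Properties (a)--(c) hold.
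\end{proof}

\subsection*{Proof of Theorem \ref{thm:rate}:}

We begin by isolating the second order term.

\begin{lemma}\label{lem:expand}
Suppose that Condition \ref{errors}, (G1) and (G2) hold. Then for every schedule with format $\G$ we have $\E\|\bs\|_2^2\le CKd$, $\E\|\bs\|_\infty\le C\sqrt{d\log K}$ and
\[
\E\max_i\Big|Z_i-\frac{s_i}{\sigma\sqrt d}\Big|\le C\Big(\frac{\E\|\bA\bs\|_\infty}{d^{3/2}}+\frac{1}{\sqrt{Kp^2}}+\frac{\log K}{\sqrt d}\Big).
\]
\end{lemma}

\begin{proof}
The first bound holds because $\E\|\bs\|_2^2=2n\sigma^2$. The second follows from \eqref{azuma} with $v=C_0d$.

Put $\bh=\widehat{\bmu}-\bmu$. Both $\bh$ and $\bs$ are orthogonal to $\one$, so $\bD\bh=\bs+\Ac\bh$ and $\Ac\bs=\bA\bs$. Iterating the first identity once and writing $\pmb{L}=\bD^{-1}-d^{-1}\pmb{I}$, we obtain
\[
\bh-\bs/d=d^{-1}\bD^{-1}\bA\bs+(\pmb{I}+\bD^{-1}\Ac)\pmb{L}\bs+(\bD^{-1}\Ac)^2\bh.
\]
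By (G1), the entries of the diagonal matrix $\pmb{L}$ are at most $Cd^{-3/2}\sqrt{\log K}$ in absolute value, and the absolute row sums of $\bD^{-1}\Ac$ are at most $C$. By (G1) and (G2), the last term has Euclidean norm at most $C\|\bh\|_2/d\le C\|\bs\|_2/d^2$. Thus
\[
\|\bh-\bs/d\|_\infty\le C\big(d^{-2}\|\bA\bs\|_\infty+d^{-3/2}\sqrt{\log K}\,\|\bs\|_\infty+d^{-2}\|\bs\|_2\big).
\]
Multiply by $\sqrt d/\sigma$ and take expectations.
\end{proof}

\medskip
\begin{proof}[Proof of the theorem]
\emph{Upper bounds.} Let $k$ and $J$ be as in Theorem \ref{thm:rigid}. Assume (G1), (G2) and \eqref{rigid}, the last with constant $C_1\ge1$. Put $\theta=\lceil C_1KJ/k\rceil$. By \eqref{rigid}, fewer than $k$ items have $m_i>\theta$. Applying \eqref{rigid} to a $k$--set that contains them gives
\begin{equation}\label{excess}
\sum_i(m_i-\theta)_+\le C_1KJ.
\end{equation}
Split $\bs=\bs^{(1)}+\bs^{(2)}+\bs^{(3)}$ as follows. The sum $s_i^{(1)}$ runs over the first $\min\{m_i,\theta\}$ comparisons of $i$, the sum $s_i^{(2)}$ over its other early comparisons, and $s_i^{(3)}$ over its late comparisons. Each is a sum of errors with predictable coefficients in $\{-1,0,1\}$.

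Let $y=\tau\sqrt{2\theta\log(1/p)}$. Integrating \eqref{azuma} with $v=\theta$ gives $\E(|s_i^{(1)}|-y)_+\le Cp\sqrt\theta$. Every item has at most $C_0d$ opponents, so
\[
\E\|\bA\bs^{(1)}\|_\infty\le C_0dy+\sum_i\E(|s_i^{(1)}|-y)_+\le Cd\sqrt{\theta\log(1/p)}.
\]
Next, $\E\|\bs^{(2)}\|_2^2=\sigma^2\E\sum_i(m_i-\theta)_+$. By the Cauchy--Schwarz inequality and \eqref{excess},
\[
\E\|\bA\bs^{(2)}\|_\infty\le\sqrt{C_0d}\ \E\|\bs^{(2)}\|_2\le C\sqrt{dKJ}.
\]
For the late comparisons fix a position $x$. Let $P_t(x)$ be the set of items that are placed after step $t-1$ at a position in $\Gamma(x)$, and put
\[
L_x=\sum_t\{\mathbb{I}(a_t\in P_t(x))-\mathbb{I}(b_t\in P_t(x))\}\epsilon_t.
\]
The coefficients are predictable. A placed item keeps its position, so at most $\sum_{u\in\Gamma(x)}d_u\le C_0^2d^2$ of them are nonzero. For the same reason $(\bA\bs^{(3)})_i=L_{\phi(i)}$ for every $\phi\in\Phi_n$. By \eqref{azuma} and a union bound over the $K$ positions,
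\[
\E\|\bA\bs^{(3)}\|_\infty=\E\max_x|L_x|\le Cd\sqrt{\log K}.
\]
Insert the three bounds into Lemma \ref{lem:expand} and use $\theta\le CKJ/k$. This yields
\begin{equation}\label{upper}
R(\G)\le C\sqrt{\frac{J}{Kp^2}}\Big(1+\sqrt{\frac{d\log(1/p)}{k}}\Big)+C\frac{\log K}{\sqrt d}.
\end{equation}
The last term is at most $CK^{-1/4}\log K$, whereas $\rho\ge cK^{-1/6}$. With choice (ii), \eqref{upper} therefore gives $R(\G)\le C\rho$. With choice (i) it gives
\begin{equation}\label{upper1}
R(\G)\le C\sqrt{\Big(p+\frac{\log K}{Kp^2}\Big)\log(1/p)}.
\end{equation}
This is always at most $C\rho\log K$, and it is at most $C\rho$ when $Kp^3\ge\log K$.

\medskip
\emph{Lower bounds.} Propositions \ref{prop:bias} and \ref{prop:exist} provide, whp, schedules with $\mathbb{V}ar(Z_1)\le C$ and
\begin{align}
\E Z_1&\ge c\min\{1,(Kp^2)^{-1/2}\}&&\text{if }p\le K^{-1/3},\label{lowA}\\
\E Z_1&\ge c\sqrt{p\log(1/p)}&&\text{if }K^{-2/5}\le p\le1-\gamma.\label{lowB}
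\end{align}
Take $\gamma=1/2$. If $K^{-1/2}\le p\le K^{-2/5}$, the first term of $\rho$ dominates and \eqref{lowA} applies. If $K^{-1/3}\le p\le1/2$, the second term dominates up to a constant and \eqref{lowB} applies. Between these ranges both apply. Hence $B(\G)\ge c\rho$, which completes Part 1.

If $Kp^2\to0$, then Part 1 of Proposition \ref{prop:exist} has $m=\lfloor\eta d\rfloor$ and allows any fixed $Q$. So $B(\G)\ge c\sqrt{\log Q}$ whp, with $c$ independent of $Q$. This proves Part 2.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:iff}:}

\begin{proof}
\emph{Sufficiency.} Assume \eqref{window}. We first show that whp $R(\G)$ is bounded by a deterministic sequence tending to zero. Split the values of $K$ into three classes.

If $p\le K^{-2/5}$, Theorem \ref{thm:rate} with $\delta=1/15$ gives $R(\G)\le C\rho\to0$. If $K^{-2/5}<p\le1/2$, then $p\to0$ and the right side of \eqref{upper1} tends to zero. If $p>1/2$, then $p\to1$. Since $\sum_is_i=0$, in this case $(\bA\bs)_i$ is minus the sum of $s_u$ over the $K-d_i$ items that are not opponents of $i$. By (G1), $K-d_i=o(K)$ uniformly in $i$. The Cauchy--Schwarz inequality gives $\E\|\bA\bs\|_\infty=o(\sqrt K)\,\E\|\bs\|_2=o(d^{3/2})$, and Lemma \ref{lem:expand} applies.

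Let $\mathcal{A}_K$ be the set of graphs that satisfy (G1), (G2) and this bound on $R(\G)$. Take any sequence of formats in $\mathcal{A}_K$, schedules, merit vectors and distinct items $i_1,\ldots,i_l$, with $l$ fixed. For fixed real numbers $\alpha_1,\ldots,\alpha_l$,
\[
d^{-1/2}\sum_{q=1}^l\alpha_qs_{i_q}=d^{-1/2}\sum_t\xi_t\epsilon_t,
\]
where the $\xi_t$ are predictable and uniformly bounded. Each pair meets at most once, so $\sum_t\xi_t^2=\sum_q\alpha_q^2d_{i_q}+O(1)$. By (G1), $d^{-1}\sum_t\xi_t^2\to\sum_q\alpha_q^2$ uniformly over the outcomes. The conditional Lindeberg condition holds because the errors have a fixed distribution with finite variance and $d\to\infty$.

The martingale central limit theorem with a constant limiting variance (Hall and Heyde 1980, Corollary 3.1) and the Cram\'er--Wold device now give $d^{-1/2}(s_{i_1},\ldots,s_{i_l})^\top\Rightarrow\mathcal{N}_l(\pmb{0},\sigma^2\pmb{I})$. As $R(\G)\to0$, \eqref{clt} follows. The limit is continuous and the sequences were arbitrary, so $\Delta(\G)\to0$ uniformly over $\mathcal{A}_K$. Finally,
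\[
\E\max_i|\widehat\mu_i-\mu_i|\le\E\|\bs\|_\infty/d+\sigma R(\G)/\sqrt d\le C\sqrt{\log K/d}.
\]

\emph{Necessity.} If \eqref{window} fails, then along some subsequence either $Kp^2$ is bounded, or $\gamma\le p\le1-\gamma$ for some $\gamma>0$. By \eqref{lowA} or \eqref{lowB} there are constants $c,C>0$ such that, whp along this subsequence, some schedule has $\E Z_1\ge c$ and $\mathbb{V}ar(Z_1)\le C$.

Distributions with these two properties stay a positive Kolmogorov distance away from $\mathcal{N}(0,1)$. Indeed, suppose that a sequence of them converged weakly to $\mathcal{N}(0,1)$. Tightness and Chebyshev's inequality would bound their means, and hence their second moments. Uniform integrability would then force the means to tend to zero, a contradiction. Therefore $\Delta(\G)$ does not tend to zero in probability.
\end{proof}

\end{document}
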